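\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\te}{\tilde\eta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{A Short Convergence Proof for Sparse Federated Learning with Hierarchical Personalization Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical federated learning (FL) trains a global model and personalized models over a client-edge-cloud network. For the sparse method sFedHP, Liu, Wang, Shao and Li gave convergence bounds for strongly convex and for smooth nonconvex losses. Their analysis uses four lemmas, estimates imported from two other papers, and a separate recursion for each case. We derive both bounds from a single descent lemma. Its proof follows one number per round, the largest root-mean-square size of a local update direction, and needs neither a drift recursion nor an estimate of the edge-sampling variance. The argument is self-contained apart from two textbook inequalities, and it gives smaller constants for a wider range of step sizes. We also specify how the published statements must be read, with counterexamples where a literal reading fails.
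\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning fits a model to data that remain with their owners~\cite{fedavg}. When the clients' distributions differ, one model may serve them poorly. The method \texttt{pFedMe}~\cite{pfedme} therefore gives each client its own model, tied to the global one by a quadratic penalty. The method \texttt{sFedHP} of Liu, Wang, Shao and Li~\cite{sfedhp} adds a layer of edge servers, a second quadratic penalty, and smooth penalties that promote sparsity.

The main theoretical result of~\cite{sfedhp} is a pair of convergence theorems. Their proof treats the local drift, the sampling of edge servers and the diversity of the clients as separate errors, and then assembles them once for each class of losses. We show that this separation is unnecessary. If every local direction in a round has size at most $m$, then the cloud's direction has size at most $m$, and the gradient error caused by drift is a small multiple of $m$. The second fact bounds $m$ itself. A single descent inequality then gives both theorems.

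\subsection{Main Contributions}

(1) We prove Theorems~2 and~3 of~\cite{sfedhp} from one short lemma (Lemma~\ref{lem:descent}). The strongly convex and nonconvex cases are two substitutions into it. Any number of local steps, partial participation and biased client errors are allowed.

(2) We shorten the preliminary estimates. The two nested Moreau envelopes are treated as one, and the diversity of the nonconvex envelopes is bounded in one line, without the gradient term that appears in~\cite{sfedhp,pfedme}.

(3) We recover the published bounds, including their numerical constants. Like the proof in~\cite{sfedhp}, ours measures the client error from the exact minimizer of the client's objective. That convention and four other points need care, because the printed claims are false on a literal reading. In particular, one coefficient in Theorem~3(b) of~\cite{sfedhp} must be corrected when the penalties are small. Section~\ref{sec:examples} lists all five points, with a counterexample for each.

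\subsection{Organization and Main Notation}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:method} describes the method. Section~\ref{sec:analysis} states the theorems and lemmas. Section~\ref{sec:compare} compares them with~\cite{sfedhp}, and Section~\ref{sec:conclusion} concludes. The complete argument consists of the proof of Theorem~\ref{thm:envelope} and the Appendix.

\begin{center}
\begin{tabular}{ll}
\toprule
Definition & Notation\\
\midrule
Edge servers, clients per edge, sampled edges & $N$, $J$, $S$\\
Global rounds, local steps per round & $T$, $R$\\
Edge step, aggregation weight, effective step & $\eta_1$, $\beta$, $\te=\eta_1\beta R$\\
Personalization and sparsity parameters & $\lambda_1,\lambda_2>0$; \ $\gamma_1,\gamma_2\ge0$; \ $\rho>0$\\
Combined penalty & $\bl=\lambda_1\lambda_2/(\lambda_1+\lambda_2)$\\
Smoothness constants & $K=L+\gamma_1/\rho$, \ $L_F=\lambda_2+\gamma_2/\rho$\\
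Strong convexity, condition number & $\mu_F=\mu\bl/(\mu+\bl)$, \ $\kappa_F=L_F/\mu_F\ge1$\\
\bottomrule
\end{tabular}
\end{center}

For a family of random vectors indexed by the clients, put
\[
\rms{X_{i,j}}=\Big(\frac1{NJ}\sum_{i,j}\E\|X_{i,j}\|^2\Big)^{1/2}.
\]
The family may be deterministic, and it may depend on $i$ alone or on neither index. This is an $L^2$ norm, so it obeys the triangle inequality, and averaging over $j$ does not increase it.

We use two textbook facts~\cite[Lemma~1.2.3, Theorem~2.1.5]{nesterov}. If $h$ is $\Lambda$-smooth, meaning that $\nabla h$ is $\Lambda$-Lipschitz, then
\begin{equation}\label{eq:upper}
h(y)\le h(x)+\ip{\nabla h(x)}{y-x}+\tfrac{\Lambda}{2}\|y-x\|^2 .
\end{equation}
If $h$ is also convex, then
\begin{equation}\label{eq:coco}
\|\nabla h(y)-\nabla h(x)\|^2\le2\Lambda\big(h(y)-h(x)-\ip{\nabla h(x)}{y-x}\big).
\end{equation}

\section{Related Work}\label{sec:related}

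The closest proofs are those of~\cite{sfedhp}, of \texttt{pFedMe}~\cite{pfedme} and of \texttt{FedMac}~\cite{fedmac}. They follow the pattern of the FedAvg analysis of Karimireddy et al.~\cite{scaffold}: bound the drift by a recursion over local steps, bound the sampling error, and insert both into a one-round estimate. The recent analysis of FedAvg with unbiased gradients in~\cite{abc} also estimates these errors in separate lemmas. In~\cite{pfedme,scaffold,abc} the extra work yields bounds that improve with $S$. The bounds of~\cite{sfedhp} do not depend on $S$, and neither do ours.

Mishchenko, Hanzely and Richt\'arik~\cite{meta} analyze inexact gradient descent on Moreau envelopes, without local updates of the global model. In the nonconvex case they assume the uniform diversity bound that Theorem~\ref{thm:envelope}(b) derives. PerMFL~\cite{permfl} also uses nested envelopes, but for a different objective, in which the clients of a team share the intermediate variable.

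Our tools have known sources. That an envelope of an envelope is again an envelope is classical~\cite[Ch.~12]{bc}, and the regularity statements in Theorem~\ref{thm:envelope} are standard (see~\cite[Lemma~1]{meta}). Bounding drift by a small multiple of itself is a device from the analysis of random reshuffling~\cite{rr}, where it is applied to sums of squared displacements. General smooth potentials are usual in biased stochastic approximation~\cite{karimi,dieuleveut}. The second condition in~\eqref{eq:conditions} merges the convex and nonconvex dissimilarity conditions of~\cite{scaffold}; see also~\cite{khaled} for diversity measured at the optimum. Our contribution is to combine these ideas so that one scalar bound and one step-size condition suffice.

\section{Sparse Federated Learning with Hierarchical Personalized Models}\label{sec:method}

\subsection{\texttt{sFedHP}: Problem Formulation}

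Client $j$ of edge server $i$ has expected loss $\ell_{i,j}:\mathbb R^d\to\mathbb R$. Let $\phi_\rho(x)=\rho\sum_{n}\log\cosh(x_n/\rho)$ and $f_{i,j}=\ell_{i,j}+\gamma_1\phi_\rho$. The objective is $F=\frac1N\sum_iF_i$, where $F_i=\frac1J\sum_jF_{i,j}$ and
\begin{equation}\label{eq:objective}
F_{i,j}(w)=\min_{\theta,\varphi}\Big\{f_{i,j}(\theta)+\frac{\lambda_1}2\|\theta-\varphi\|^2+\frac{\lambda_2}2\|\varphi-w\|^2\Big\}+\gamma_2\phi_\rho(w).
\end{equation}
We write $(\hat\theta_{i,j}(w),\hat\varphi_{i,j}(w))$ for the minimizer, and $F^*=\inf F$.

\begin{assumption}[Strong convexity or smoothness]\label{as:1}
The losses $\ell_{i,j}$ and their mini-batch versions are differentiable. Either (a) all are $\mu$-strongly convex, or (b) all are $L$-smooth and $\bl\ge2K$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:2}
At each fixed point, the gradient of a one-sample loss is unbiased and has variance at most $\gamma_\ell^2$.
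\end{assumption}

\begin{assumption}[Bounded diversity]\label{as:3}
With $\ell=\frac1{NJ}\sum_{i,j}\ell_{i,j}$, we have $\rms{\nabla\ell_{i,j}(w)-\nabla\ell(w)}\le\sigma_\ell$ for all $w$.
\end{assumption}

\subsection{\texttt{sFedHP}: Algorithm}

The initial model $w^0$ is fixed. In round $t$, each edge server starts from $w_i^{t,0}=w^t$ and computes, for $r=0,\dots,R-1$,
\begin{equation}\label{eq:edge}
\begin{aligned}
\varphi_i^{t,r+1}&=\frac1J\sum_j\frac{\lambda_1\tilde\theta_{i,j}(w_i^{t,r})+\lambda_2w_i^{t,r}}{\lambda_1+\lambda_2},\\
g_i^{t,r}&=\lambda_2(w_i^{t,r}-\varphi_i^{t,r+1})+\gamma_2\nabla\phi_\rho(w_i^{t,r}),\qquad
w_i^{t,r+1}=w_i^{t,r}-\eta_1g_i^{t,r}.
\end{aligned}
\end{equation}
The cloud then draws a uniform set $\mathcal S^t$ of $S$ edge servers, independently of everything so far, and sets
\begin{equation}\label{eq:cloud}
w^{t+1}=(1-\beta)w^t+\frac\beta S\sum_{i\in\mathcal S^t}w_i^{t,R}=w^t-\te g^t,\qquad
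g^t=\frac1{SR}\sum_{i\in\mathcal S^t}\sum_{r=0}^{R-1}g_i^{t,r}.
\end{equation}

To obtain $\tilde\theta_{i,j}(w)$, the client draws a fresh i.i.d.\ mini-batch $\mathcal D$ and finds a point with $\|\nabla H\|^2\le\nu$, where
\begin{equation}\label{eq:client}
H(\theta)=\tilde\ell_{i,j}(\theta;\mathcal D)+\gamma_1\phi_\rho(\theta)+\frac\alpha2\|\theta-y\|^2 .
\end{equation}
The analysis in~\cite{sfedhp} takes $(\alpha,y)=(\lambda_1,\hat\varphi_{i,j}(w))$. We also allow $(\alpha,y)=(\bl,w)$, which can be implemented without knowing $\hat\varphi_{i,j}(w)$. Throughout, $\delta$ is a number such that
\begin{equation}\label{eq:delta}
\rms{\tilde\theta_{i,j}(w_i^{t,r})-\hat\theta_{i,j}(w_i^{t,r})}\le\delta\qquad\text{for all }t,r.
\end{equation}
Lemma~\ref{lem:accuracy} supplies the value of $\delta$ used in~\cite{sfedhp}. Assumption~\ref{as:2} and the regularity of the mini-batch losses enter only there, so the theorems hold for every client solver that satisfies~\eqref{eq:delta}.

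\section{Convergence Analysis}\label{sec:analysis}

\subsection{Convergence Theorems}

We begin with the properties of the objective.

\begin{theorem}\label{thm:envelope}
Under Assumption~\ref{as:1}, the minimizer in~\eqref{eq:objective} exists and is unique, $F_{i,j}$ is $L_F$-smooth, and
\begin{equation}\label{eq:gradient}
\nabla F_{i,j}(w)-\gamma_2\nabla\phi_\rho(w)=\bl\big(w-\hat\theta_{i,j}(w)\big)
=\lambda_1\big(\hat\varphi_{i,j}(w)-\hat\theta_{i,j}(w)\big)=\nabla f_{i,j}\big(\hat\theta_{i,j}(w)\big).
\end{equation}
(a) Under Assumption~\ref{as:1}(a), $F_{i,j}$ is $\mu_F$-strongly convex and $\hat\theta_{i,j}$ is $1$-Lipschitz.

\noindent(b) Under Assumptions~\ref{as:1}(b) and~\ref{as:3}, $\rms{\nabla F_{i,j}(w)-\nabla F(w)}\le2\sigma_\ell$ for all $w$.
\end{theorem}

\begin{proof}
Fix a client and omit its indices. The entries of $\nabla\phi_\rho(x)$ are $\tanh(x_n/\rho)$, so $\phi_\rho$ is convex and $1/\rho$-smooth. Hence $f$ is $\mu$-strongly convex in case (a) and $K$-smooth in case (b). For $b_1,b_2>0$, completing the square gives
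\begin{equation}\label{eq:square}
b_1\|x_1\|^2+b_2\|x_2\|^2\ge\frac{b_1b_2}{b_1+b_2}\|x_1+x_2\|^2,\qquad\text{with equality iff }b_1x_1=b_2x_2 .
\end{equation}
Minimizing over $\varphi$ therefore turns the minimum in~\eqref{eq:objective} into
\[
e(w)=\min_\theta\big\{f(\theta)+\tfrac{\bl}2\|\theta-w\|^2\big\}.
\]
This problem is strongly convex in both cases. Its optimality condition and the equality case of~\eqref{eq:square} show that the last three expressions in~\eqref{eq:gradient} agree. Call their value $u(w)$.

Let $x=\hat\theta(w+z)-\hat\theta(w)$ and $q=u(w+z)-u(w)$, so that $z=x+q/\bl$. In case (a) we have $\ip qx\ge\mu\|x\|^2$, which with~\eqref{eq:square} gives
\begin{equation}\label{eq:monotone}
\|z\|^2\ge\|x\|^2+\|q/\bl\|^2,\qquad
\ip qz\ge\mu\|x\|^2+\bl\|q/\bl\|^2\ge\mu_F\|z\|^2 .
\end{equation}
In case (b) we have $\|q\|\le K\|x\|\le\frac12(\bl\|z\|+\|q\|)$. Thus $u$ is $\bl$-Lipschitz in both cases. Using the minimizer at each of $w$ and $w+z$ as a candidate at the other gives
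\[
\ip{u(w+z)}z-\tfrac{\bl}2\|z\|^2\le e(w+z)-e(w)\le\ip{u(w)}z+\tfrac{\bl}2\|z\|^2 ,
\]
so $\nabla e=u$. This proves~\eqref{eq:gradient} and, since $\bl\le\lambda_2$, the smoothness claim. Part (a) follows from~\eqref{eq:monotone}.

For (b), fix $w$ and let $\bar\theta$ and $\bar f$ be the means of the $\hat\theta_{i,j}$ and of the $f_{i,j}$. By~\eqref{eq:gradient}, the quantity $v=\rms{\nabla F_{i,j}(w)-\nabla F(w)}$ equals $\bl\rms{\hat\theta_{i,j}-\bar\theta}$. It is also the distance of the family $\nabla f_{i,j}(\hat\theta_{i,j})$ from its mean. No constant vector is closer to a family than its mean, so
\[
v\le\rms{\nabla f_{i,j}(\hat\theta_{i,j})-\nabla\bar f(\bar\theta)}\le K\rms{\hat\theta_{i,j}-\bar\theta}+\sigma_\ell\le v/2+\sigma_\ell .\qedhere
\]
\end{proof}

\begin{theorem}[Strongly convex case]\label{thm:convex}
Let Assumptions~\ref{as:1}(a) and~\ref{as:2} hold. Let $w^*$ minimize $F$ and have at most $d_s$ nonzero entries. Put $\Delta_0=\|w^0-w^*\|^2$ and $\sigma_{F,1}=\rms{\nabla F_{i,j}(w^*)}$. For every $\beta>0$, $T\ge1$ and $0<\te\le1/\big(8L_F(1+\kappa_F/\beta)\big)$,
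\begin{align*}
(a)\quad&\frac1T\sum_{t=0}^{T-1}\E[F(w^t)-F^*]\le\frac{\Delta_0}{\te T}+\frac{2\bl^2\delta^2}{\mu_F}+4\te\Big(1+\frac{\kappa_F}\beta\Big)\sigma_{F,1}^2,\\
(b)\quad&\rms{\tilde\theta_{i,j}(w^T)-w^*}^2\le\frac4{\mu_F}\E[F(w^T)-F^*]+2B_1^2,
\end{align*}
where $B_1=\delta+(\sigma_{F,1}+\gamma_2\sqrt{d_s})/\bl$.
\end{theorem}

\begin{theorem}[Smooth nonconvex case]\label{thm:nonconvex}
Let Assumptions~\ref{as:1}(b), \ref{as:2} and~\ref{as:3} hold, with $\Delta_F=F(w^0)-F^*<\infty$. Let $d_s$ bound the number of nonzero entries of each $w^t$. For every $\beta>0$, $T\ge1$, $\tau>0$ and $0<\te\le1/\big(8L_F(1+1/\beta)\big)$,
\begin{align*}
(a)\quad&\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(w^t)\|^2\le\frac{4\Delta_F}{\te T}+4\bl^2\delta^2+32L_F\te\Big(1+\frac1\beta\Big)\sigma_\ell^2,\\
(b)\quad&\frac1T\sum_{t=0}^{T-1}\rms{\tilde\theta_{i,j}(w^t)-w^t}^2\le\frac{1+\tau}{\bl^2}\cdot\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(w^t)\|^2+\Big(1+\frac1\tau\Big)B_2^2,
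\end{align*}
where $B_2=\delta+(2\sigma_\ell+\gamma_2\sqrt{d_s})/\bl$.
\end{theorem}

In each theorem, part (a) concerns the global model and part (b) the personalized models. The choice $d_s=d$ is always admissible.

\subsection{Two Lemmas}

The first lemma evaluates $\delta$. The second contains the whole analysis of the iteration.

\begin{lemma}[Accuracy of the client step]\label{lem:accuracy}
Under Assumptions~\ref{as:1} and~\ref{as:2}, condition~\eqref{eq:delta} holds with
\[
\delta^2=\frac2{(\alpha+c)^2}\Big(\frac{\gamma_\ell^2}{|\mathcal D|}+\nu\Big),
\]
where $c=\mu$ in case (a) and $c=-K$ in case (b).
\end{lemma}

\begin{lemma}[Descent]\label{lem:descent}
Let Assumption~\ref{as:1} and~\eqref{eq:delta} hold, and let $\kappa\ge1$ and $\sigma\ge0$. Suppose that $\Phi\ge0$ is $(L_F/\kappa)$-smooth, that $P\ge0$ is continuous, and that for all $w$
\begin{equation}\label{eq:conditions}
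2\ip{\nabla\Phi(w)}{\nabla F(w)}\ge\|\nabla\Phi(w)\|^2+P(w),\qquad
\rms{\nabla F_i(w)}\le\sqrt{\kappa P(w)}+\sigma .
\end{equation}
If $s=L_F\te(1+\kappa/\beta)\le1/8$, then
\[
\frac1T\sum_{t=0}^{T-1}\E P(w^t)\le\frac{4\Phi(w^0)}{\te T}+4\bl^2\delta^2+\frac{8s\sigma^2}\kappa .
\]
\end{lemma}

\section{Comparison with the Published Results}\label{sec:compare}

\subsection{Constants and Step Sizes}

The statements in~\cite{sfedhp} use our $L_F$, $\mu_F$ and $\sigma_{F,1}$, together with
\[
\lambda=\frac{\lambda_1\lambda_2}{\sqrt{\lambda_1^2+\lambda_2^2}},\qquad
\sigma_{F,2}^2=\frac{\lambda^2\sigma_\ell^2}{\lambda^2-16K^2},\qquad
D_k=\frac{\sigma_{F,k}^2}{\lambda^2}+\frac{\gamma_2^2d_s^2}{\bl^2}+\delta^2\quad(k=1,2).
\]
We always have $\lambda\le\sqrt2\,\bl$. The definition of $\sigma_{F,2}$ requires $\lambda>4K$, which implies both $\bl\ge2K$ and $\sigma_\ell\le\sigma_{F,2}$. By Cauchy--Schwarz, $B_1^2\le4D_1$ and $B_2^2\le10D_2$.

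\textbf{Strongly convex case.} Theorem~2 of~\cite{sfedhp} requires $\te\le1/\big(L_F(9+384\kappa_F/\beta)\big)$, and its bound in (a) is
\[
\frac{\Delta_0}{\te T}+\frac{8\bl^2\delta^2}{\mu_F}+\te\Big(6+\frac{384\kappa_F}\beta\Big)\sigma_{F,1}^2+\frac{128\te\kappa_F}\beta\bl^2\delta^2 .
\]
Theorem~\ref{thm:convex}(a) covers every such step and is at least as strong term by term. The published bound in (b) is $\mathcal O\big(\frac{L_F+\lambda^2}{\lambda^2\mu_F}\big)\E[F(w^T)-F^*]+\mathcal O(D_1)$, which Theorem~\ref{thm:convex}(b) implies.

\textbf{Nonconvex case.} Theorem~3 of~\cite{sfedhp} requires $\te\le\min\{1/(588L_F\lambda^2),\beta/(2L_F)\}$, and its bound in (a) is
\begin{equation}\label{eq:published}
\frac{4\Delta_F}{\te T}+12\beta\bl^2\delta^2+588L_F\te\sigma_{F,2}^2+\frac{192L_F\te}R\bl^2\delta^2 .
\end{equation}
Its proof uses $1+3L_F\te\le3\beta$, which forces $\beta>1/3$. For $\beta\ge1/3$, Theorem~\ref{thm:nonconvex}(a) covers all $\te\le1/(32L_F)$ and implies~\eqref{eq:published} term by term. This includes the whole published range of steps when $\lambda^2\ge16K^2+1$, as the proof of (a) in~\cite{sfedhp} assumes. The printed statement reverses that inequality, but it asserts only that a suitable step exists, and any step in both ranges will do.

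In (b), the printed bound is the average squared gradient plus $\mathcal O(D_2)$, while the published proof yields the coefficient $4$ on the gradient term. For $\lambda\ge1$, our choice $\tau=1$ gives the coefficient $2/\bl^2\le4$. For $\bl>1$, the choice $\tau=\bl^2-1$ gives the printed coefficient $1$, with remainder at most $10\bl^2D_2/(\bl^2-1)$. For $\bl\le1$ the printed coefficient is false, as shown below.

\subsection{Where a Literal Reading Fails}\label{sec:examples}

None of the following examples is needed for the proofs. All have $d=N=J=R=1$ and $\gamma_1=0$. Except in the last one, $\lambda_1=\lambda_2=2$, so $\bl=1$ and $\lambda^2=2$.

\textbf{The center of the client problem.} The pseudocode in~\cite{sfedhp} centers~\eqref{eq:client} at the previous edge average $\varphi_i^{t,r}$, with $\varphi_i^{t,0}=w^t$, whereas the analysis treats the center as $\hat\varphi_{i,j}(w_i^{t,r})$. Our theorems apply to that pseudocode provided $\delta$ in~\eqref{eq:delta} includes the resulting error. This error cannot be omitted. Take $\ell(\theta)=(\theta-1)^2/2$, $\gamma_2=1$ and $\gamma_\ell=\nu=0$. Then $F'(w)=(w-1)/2+\tanh(w/\rho)$, but the pseudocode uses the direction $(w-1)/3+\tanh(w/\rho)$. Started at $w^*\ne1$, it leaves $w^*$ for every step size, although the bound of Theorem~2(a) with $\delta=0$ is zero.

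\textbf{The mini-batch losses.} The value of $\delta$ in Lemma~\ref{lem:accuracy} does not follow from regularity of the expected loss alone. Take $\ell(\theta)=\theta^2/2$, $w=0$, $|\mathcal D|=1$ and $\nu=0$. Let the sample gradient be $\theta\pm6b(\theta-z)$, with a fair sign and an independent $z$ uniform on $[1,2]$. Here $b$ is a triangular bump with $b(0)=1$ and support of length $h<1$. The variance is at most $36h$ at every point. Yet with probability $1/2$ the stopping rule accepts a stationary point in $[1,3]$, while $\hat\theta=0$. Now let $h\to0$.

\textbf{Small $\beta$.} The bound~\eqref{eq:published} needs some lower bound on $\beta$, and we claim it only for $\beta\ge1/3$. Take $\ell(\theta)=\theta^2/8$, $\gamma_2=0$, $w^0=0$ and $\tilde\theta=\hat\theta+\delta$. Then $F'(w)=w/5$, and $F'(w^t)\to\delta$ for every step in the published range. But~\eqref{eq:published} is at most $108\beta\delta^2$, which is less than $\delta^2$ for small $\beta$.

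\textbf{The coefficient in Theorem~3(b).} With one client, $\gamma_2=0$, $T=1$ and an error of size $\delta$ pointing away from $w^0$, the left side of (b) equals $(|F'(w^0)|/\bl+\delta)^2$, and $D_2=\delta^2$. If $\bl\le1$ and $F'(w^0)\ne0$, this is not bounded by $|F'(w^0)|^2+\mathcal O(\delta^2)$ as $\delta\to0$. The loss $\theta^2/8$ gives an instance.

\textbf{The meaning of $d_s$.} In~\cite{sfedhp}, $d_s$ counts the nonzero entries of the global model. In Theorem~2(b) this must mean $w^*$, and not only $w^T$ as in the published proof. Take $\ell(\theta)=(\theta-1)^2/(2\rho)$, $\lambda_1=\lambda_2=2/\rho$, $\gamma_2=1/\rho$ and $\delta=0$. The map $w\mapsto w-\te F'(w)$ is onto, so we can choose $w^0$ with $w^1=0$. Counting the entries of $w^1$ gives $D_1=0$. As $\rho\to0$, we have $0<w^*<\rho$, $(F(0)-F^*)/\mu_F\le w^*$ and $L_F/\lambda^2=\mathcal O(1)$. The published bound for $T=1$ then tends to zero, while $|\hat\theta(0)-w^*|\to1/2$.

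\section{Conclusion}\label{sec:conclusion}

Once the intermediate variable is eliminated, \texttt{sFedHP} is local gradient descent with inexact gradients of a regularized Moreau envelope. The largest local direction in a round controls both the drift and the cloud's step, and it satisfies a linear inequality that bounds it. This observation and one descent inequality give the strongly convex and nonconvex guarantees together. The guarantees for the personalized models follow from the triangle inequality.

\appendix[Proof of the Results]

\subsection*{Proof of Lemma~\ref{lem:accuracy}}
\begin{proof}
Since $\alpha\ge\bl$, we have $\alpha+c>0$, and $H$ is $(\alpha+c)$-strongly convex. Therefore
\[
(\alpha+c)\|\tilde\theta-\hat\theta\|\le\|\nabla H(\tilde\theta)-\nabla H(\hat\theta)\|\le\sqrt\nu+\|\nabla H(\hat\theta)\| .
\]
For either choice of $(\alpha,y)$, \eqref{eq:gradient} gives $\nabla H(\hat\theta)=\nabla\tilde\ell_{i,j}(\hat\theta;\mathcal D)-\nabla\ell_{i,j}(\hat\theta)$. The point $\hat\theta$ is independent of $\mathcal D$, so this vector has mean square at most $\gamma_\ell^2/|\mathcal D|$. Square and take expectations.
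\end{proof}

\subsection*{Proof of Lemma~\ref{lem:descent}}
\begin{proof}
Put $\varepsilon=\bl\delta$. By~\eqref{eq:edge} and~\eqref{eq:gradient},
\[
g_i^{t,r}-\nabla F_i(w_i^{t,r})=\frac{\bl}J\sum_j\big(\hat\theta_{i,j}-\tilde\theta_{i,j}\big)(w_i^{t,r}),
\qquad\text{so}\qquad\rms{g_i^{t,r}-\nabla F_i(w_i^{t,r})}\le\varepsilon .
\]
As $\nabla F_i$ is Lipschitz, all iterates and directions have finite second moments. Fix $t$ and set
\[
m=\max_{0\le r<R}\rms{g_i^{t,r}},\qquad p=\E P(w^t),\qquad a=L_F\eta_1R=L_F\te/\beta\le1/8 .
\]
Fewer than $R$ local steps separate $w_i^{t,r}$ from $w^t$, so $\rms{w_i^{t,r}-w^t}\le\eta_1Rm$. Hence
\begin{equation}\label{eq:error}
\rms{g_i^{t,r}-\nabla F_i(w^t)}\le\varepsilon+am\qquad(0\le r<R).
\end{equation}
With the second condition in~\eqref{eq:conditions}, this gives $m\le\sqrt{\kappa p}+\sigma+\varepsilon+m/8$. Since $3(8/7)^2<4$,
\begin{equation}\label{eq:m}
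m^2\le4(\kappa p+\sigma^2+\varepsilon^2).
\end{equation}

Each edge server is sampled with probability $S/N$, independently of $w^t$ and of the local directions. Jensen's inequality therefore gives $\E\|g^t\|^2\le m^2$. Moreover, by $2\ip xy\ge-\|x\|^2-\|y\|^2$, \eqref{eq:error} and the first condition in~\eqref{eq:conditions},
\begin{align*}
2\E\ip{\nabla\Phi(w^t)}{g^t}
&=2\E\ip{\nabla\Phi(w^t)}{\nabla F(w^t)}+\frac2{NR}\sum_{i,r}\E\ip{\nabla\Phi(w^t)}{g_i^{t,r}-\nabla F_i(w^t)}\\
&\ge p-(\varepsilon+am)^2 .
\end{align*}
Here $(\varepsilon+am)^2\le\frac32\varepsilon^2+3a^2m^2\le\frac32\varepsilon^2+am^2$. Apply~\eqref{eq:upper} to $\Phi$ along the step~\eqref{eq:cloud}, and note that $a+L_F\te/\kappa=s/\kappa$:
\[
\frac2{\te}\E[\Phi(w^{t+1})-\Phi(w^t)]\le-p+\frac32\varepsilon^2+\frac s\kappa m^2
\le-\frac p2+2\varepsilon^2+\frac{4s\sigma^2}\kappa .
\]
The last step uses~\eqref{eq:m}, $s\le1/8$ and $\kappa\ge1$. Sum over $t$ and use $\Phi\ge0$.
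\end{proof}

\subsection*{Proof of Theorem~\ref{thm:convex}}
\begin{proof}
(a) In Lemma~\ref{lem:descent}, take
\[
\Phi(w)=\tfrac{\mu_F}2\|w-w^*\|^2,\qquad P=2\mu_F(F-F^*),\qquad\kappa=\kappa_F,\qquad\sigma=\sigma_{F,1}.
\]
The first condition in~\eqref{eq:conditions} is the strong convexity inequality $\ip{\nabla F(w)}{w-w^*}\ge F(w)-F^*+\frac{\mu_F}2\|w-w^*\|^2$, multiplied by $2\mu_F$. For the second, average~\eqref{eq:coco} over the clients and use $\nabla F(w^*)=0$ to get $\rms{\nabla F_{i,j}(w)-\nabla F_{i,j}(w^*)}^2\le2L_F(F(w)-F^*)=\kappa P(w)$; then apply the triangle inequality. Dividing the conclusion of the lemma by $2\mu_F$ proves (a).

(b) Since $|\tanh|\le1$ and $\tanh0=0$, we have $\|\nabla\phi_\rho(w^*)\|\le\sqrt{d_s}$. Thus~\eqref{eq:gradient} gives $\rms{\hat\theta_{i,j}(w^*)-w^*}\le(\sigma_{F,1}+\gamma_2\sqrt{d_s})/\bl$. By~\eqref{eq:delta} and Theorem~\ref{thm:envelope}(a),
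\[
\rms{\tilde\theta_{i,j}(w^T)-w^*}\le\delta+\rms{\hat\theta_{i,j}(w^T)-\hat\theta_{i,j}(w^*)}+\rms{\hat\theta_{i,j}(w^*)-w^*}\le\rms{w^T-w^*}+B_1 .
\]
Square, and use $\|w^T-w^*\|^2\le2(F(w^T)-F^*)/\mu_F$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:nonconvex}}
\begin{proof}
(a) In Lemma~\ref{lem:descent}, take
\[
\Phi=F-F^*,\qquad P=\|\nabla F\|^2,\qquad\kappa=1,\qquad\sigma=2\sigma_\ell .
\]
The first condition in~\eqref{eq:conditions} holds with equality, and the second follows from Theorem~\ref{thm:envelope}(b).

(b) By~\eqref{eq:delta}, \eqref{eq:gradient} and Theorem~\ref{thm:envelope}(b),
\[
\rms{\tilde\theta_{i,j}(w^t)-w^t}\le\delta+\frac{\rms{\nabla F_{i,j}(w^t)}+\gamma_2\sqrt{d_s}}{\bl}\le\frac{\rms{\nabla F(w^t)}}{\bl}+B_2 .
\]
Square using $(x+y)^2\le(1+\tau)x^2+(1+1/\tau)y^2$, and average over $t$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{fedavg}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017, pp. 1273--1282.

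\bibitem{pfedme}
C.~T. Dinh, N.~H. Tran, and T.~D. Nguyen, ``Personalized federated learning with Moreau envelopes,'' in \emph{Advances in Neural Information Processing Systems}, vol.~33, 2020. arXiv:2006.08848.

\bibitem{sfedhp}
X.~Liu, Q.~Wang, Y.~Shao, and Y.~Li, ``Sparse federated learning with hierarchical personalization models,'' arXiv:2203.13517, 2022.

\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem{fedmac}
X.~Liu, Y.~Li, Q.~Wang, X.~Zhang, Y.~Shao, and Y.~Geng, ``Sparse personalized federated learning,'' \emph{IEEE Transactions on Neural Networks and Learning Systems}, 2023. arXiv:2107.05330.

\bibitem{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020, pp. 5132--5143.

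\bibitem{abc}
Z.~Wang, K.~Huang, K.~H. Johansson, and S.~Pu, ``On federated averaging with partial participation under a general variance condition,'' arXiv:2611.14239, 2026.

\bibitem{meta}
K.~Mishchenko, S.~Hanzely, and P.~Richt\'arik, ``Convergence of first-order algorithms for meta-learning with Moreau envelopes,'' arXiv:2301.06806, 2023.

\bibitem{permfl}
S.~Banerjee, A.~Dadras, A.~Yurtsever, and M.~Bhuyan, ``Personalized multi-tier federated learning,'' arXiv:2407.14251, 2024.

\bibitem{bc}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

\bibitem{rr}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' in \emph{Advances in Neural Information Processing Systems}, vol.~33, 2020.

\bibitem{karimi}
B.~Karimi, B.~Miasojedow, E.~Moulines, and H.-T. Wai, ``Non-asymptotic analysis of biased stochastic approximation scheme,'' in \emph{Proc. COLT}, 2019. arXiv:1902.00629.

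\bibitem{dieuleveut}
A.~Dieuleveut, G.~Fort, E.~Moulines, and H.-T. Wai, ``Stochastic approximation beyond gradient for signal processing and machine learning,'' arXiv:2302.11147, 2023.

\bibitem{khaled}
A.~Khaled, K.~Mishchenko, and P.~Richt\'arik, ``First analysis of local GD on heterogeneous data,'' arXiv:1909.04715, 2019.

\end{thebibliography}

\end{document}
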